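# Global Optimization of Sums of Products of Linear Ratios in Time Linear in a Chamber Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a sum of $p$ products of $m$ ratios of affine functions over a polytope in $\mathbb R^N$ with $M$ inequalities. The data are rational, of length $L$, and all factors are positive on the polytope. We give a randomized algorithm that, with probability at least $9/10$, finds an $\varepsilon$-optimal feasible point in $W\cdot\mathrm{poly}(L,\log(1/\varepsilon))$ bit operations and polynomial space. Here $W\le\binom{3pm+M}{N}$ is a weighted chamber count of the hyperplane arrangement formed by the factors and constraints. No nondegeneracy is assumed. For a single product, with arbitrary rational exponents and relative error $\varepsilon$, $W$ can be replaced by the number of bounded chambers, which is the maximum likelihood degree. In the same time one can approximate all complex critical points of the product, after perturbing its exponents by at most $\varepsilon$. Under the randomized Strong Exponential Time Hypothesis, the factor $W$ for the general problem cannot be lowered to $W^{1-\gamma}$ for any $\gamma>0$.

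## 1. Introduction

We study the fractional program

$$(\mathrm{FP}):\quad \max\ g(x)=\sum_{j=1}^p\prod_{t=1}^m\frac{f_{jt}(x)}{h_{jt}(x)}\quad\text{s.t. } x\in D=\{x\in\mathbb R^N: Ax\le b\}.\tag{1}$$

Here $p$ and $m$ are arbitrary, $A$ has $M$ rows, $D$ is a nonempty polytope, and all factors are affine and positive on $D$. Under the same assumptions we also treat a single product with rational exponents $e_t$ of either sign, written logarithmically:

$$(\mathrm{MP}):\quad\max\ \sum_t e_t\ln f_t(x)\quad\text{s.t. }x\in D.\tag{2}$$

The data are rational, of total length $L$. A point of $D$ is *$\varepsilon$-optimal*, for $0<\varepsilon<1$, if its value is within $\varepsilon$ of the maximum. After passing to the affine hull, we assume that $\dim D=N\ge1$.

These problems include the sum-of-ratios problem and linear multiplicative programming. They are NP-hard already for $p=1$ and $m=2$ [1], so the question is how much enumeration a global solution requires.

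Most methods use branch-and-bound; see, for example, Kuno [2] and Jiao and Liu [3]. Qiu, Zhu, and Yin [4] treated the general problem (FP) and stated an iteration bound logarithmic in $1/\varepsilon$. Their argument bounds the depth of one branch, however, and not the number of nodes. The approximation schemes of Depetrini and Locatelli [5] and Mittal and Schulz [6] need a fixed number of factors and are polynomial in $1/\varepsilon$. Real algebraic geometry gives a polynomial dependence on $\log(1/\varepsilon)$ at the price of a factor $(pm+M)^{O(N)}$ [7]. Under genericity assumptions, Safey El Din and Schost [8] obtained a cost quadratic in a multihomogeneous Bézout number. The analyses of numerical continuation in [9, 10] depend polynomially on condition numbers, which are then averaged over random inputs.

For a single product with generic exponents, the number of complex critical points is the number of bounded chambers cut out by the factors (Varchenko [11], Orlik and Terao [12]). This number is called the maximum likelihood degree. Sturmfels and Telen [13] computed these points in practice by continuation, and Kayser et al. [14] studied the associated discriminant. We know of no earlier algorithm for (FP) or (MP) whose worst-case cost is linear in such a count.

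Our aim is to give one. Let $\ell_i(x)=a_i\cdot x+a_{i0}$, $i=1,\dots,n$, be the nonconstant factors and constraint slacks, one for each distinct hyperplane. Write the characteristic polynomial of this arrangement as $\chi(s)=\sum_i(-1)^iw_is^{N-i}$, with $w_i=0$ for $i<0$. By Zaslavsky [15], there are $\sum_iw_i$ chambers, of which $\beta=|\chi(1)|$ are bounded. Put

$$W=\sum_{k}\binom pk m^k\,w_{N-k}.\tag{3}$$

Since $w_i\le\binom ni$, $n\le2pm+M$ and $\binom pkm^k\le\binom{pm}k$, we have

$$W\le\min\left\{\binom{3pm+M}{N},\ (m+1)^p\cdot\#\{\text{chambers}\}\right\}.\tag{4}$$

First, we solve (FP) by a randomized algorithm with $W L^{O(1)}\log(2/\varepsilon)$ iterations, each of polynomial bit cost. Secondly, for (MP) we replace $W$ by $\beta$, and we solve slightly perturbed likelihood equations in time linear in their number of solutions. This number can be exponentially smaller than the Bézout number. For the forms $x_i$, $1-x_i$, $x_i-x_j$ we have $\beta=N!$, whereas the bilinear Bézout number is $\binom nN\ge((N+3)/2)^N$. Finally, under the randomized Strong Exponential Time Hypothesis (SETH) [16], we show that for (FP) both the linear dependence on $W$ and the exponent $N$ are optimal.

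Several ingredients are borrowed. Telen et al. [17] use power series to adapt steps to the nearest singularity. Bounding root-finding costs through the critical values of a covering goes back, in one variable, to Smale [18]; see also [19]. Parameter homotopies and linear-product start systems are standard [20], as are tube estimates around discriminants [21]. The main work here is to show that, for every arrangement, the deformation has only polynomially many singularities per path on average and needs only polynomially many bits.

Section 2 constructs the deformation. Section 3 gives the algorithm and proves its convergence, and Section 4 bounds its complexity. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Deformation Technique

Let $B=\lceil\log_2(2/\varepsilon)\rceil$. The letter $C$ denotes constants of size $2^{L^{O(1)}}$, which may change from line to line. A positive number is *moderate* if its logarithm has absolute value at most $L^{O(1)}B$. A solution of a square system is *regular* if its Jacobian is invertible. It is *well conditioned* if its norm and that of the inverse Jacobian have moderate upper bounds. All implied polynomials are absolute, so the algorithm can use explicit bounds.

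**Lemma 1.** *Let $G$ be holomorphic, with $G(z^*)=0$ and $\|G'(z^*)^{-1}\|\le\Lambda$, where $\Lambda\ge1$. Suppose that $\|G''\|\le\Lambda$ on the ball of radius $r=1/(4\Lambda^2)$ about $z^*$. Then $\|z-z^*\|\le2\Lambda\|G(z)\|$ on this ball.*

*If $E$ is holomorphic and $\|E\|,\|E'\|\le\epsilon\le r/(2\Lambda)$ there, then $G+E$ has exactly one zero in the ball. This zero is within $2\Lambda\epsilon$ of $z^*$ and depends holomorphically on parameters. If two such perturbations differ by a constant $e$, their zeros differ by at most $2\Lambda\|e\|$.*

*Proof.* The map $z\mapsto z-G'(z^*)^{-1}(G+E)(z)$ is a $\frac12$-contraction of the ball. ∎

For the systems below, Newton's method with rounding, started within $r/2$ of $z^*$, reaches any prescribed number of bits in polynomial time.

### 2.1. A family of systems

In this section we assume only that the $\ell_i$ are rational and define distinct hyperplanes, and that the $a_i$ span $\mathbb R^N$. Let $X=\{x\in\mathbb C^N:\prod_i\ell_i(x)\neq0\}$ and put $x_0=\lambda_0=1$. For $(x,\lambda)\in X\times\mathbb C^q$ consider

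$$\sum_{j=0}^q\lambda_j\Big(\sum_{i=1}^n\frac{\alpha_{ij}a_i}{\ell_i(x)}+c_j\Big)=0,\tag{5}$$

$$P_j(x,\lambda)=0,\qquad j=1,\dots,q.\tag{6}$$

Each $P_j$ is a linear combination of a fixed list of polynomials. Every member of the list is some $\lambda_k$ times a product of $d$ affine functions of $x$. The list consists of all $\lambda_kx_i^d$ with $0\le k\le q$ and $0\le i\le N$, together with the products needed for the start and target systems below.

The parameter $u\in\mathbb C^\nu$ collects the $\alpha_{ij}$, the vectors $c_j$, and the coefficients of the $P_j$. We use two cases.

- **Case I.** Here $q\ge0$, $d\ge1$, and $W$ is given by (3) with $(q,d)$ in place of $(p,m)$. For (FP) we take $(q,d)=(p,m)$.
- **Case II.** Here $q=0$, the vector $c_0$ is omitted, and $W$ denotes $\beta$, which is assumed positive. This case is used for (MP), where the interior of $D$ is a bounded chamber.

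In both applications $\nu\le L^{O(1)}$. Adding variables $y_i$ and equations $y_i\ell_i(x)=1$ turns (5)–(6) into a square polynomial system $F(u,z)=0$ in $z=(x,\lambda,y)$. The Jacobian of (5)–(6) is a Schur complement of $F_z$.

### 2.2. The start system

Call a chamber *$c$-bounded* if $c\cdot v<0$ for every nonzero $v$ in its recession cone. For $c=0$ this means that the chamber is bounded. The counts in the next lemma are classical [15, 22].

**Lemma 2.** *Let $\mathcal B$ be a rational arrangement whose normals span, and let $c$ be rational. Suppose that $c=0$, or that $c$ is nonzero on every line that is an intersection of kernels of normals. Then the number of $c$-bounded chambers is $|\chi_{\mathcal B}(1)|$ or $|\chi_{\mathcal B}(0)|$, respectively. They can be listed in polynomial space and in polynomial time per chamber.*

*Proof.* If $c=0$, the count is Zaslavsky's theorem. It is positive exactly when the matroid of the cone over $\mathcal B$ is connected [23], which can be tested in polynomial time. Assume that it is positive. Then the normals still span after any one hyperplane is deleted, since otherwise every chamber would contain a ray.

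In either case, delete a hyperplane $H$. Let $Q$ be a chamber of the smaller arrangement that is cut by $H$. The cone $\{v\in\operatorname{rec}Q:c\cdot v\ge0\}$ contains no line, by our assumptions. There are three possibilities.

- If $Q$ is $c$-bounded, so are both halves and the wall $Q\cap H$.
- If the wall is $c$-bounded but $Q$ is not, the nonzero vectors of this cone lie strictly on one side of the direction space of $H$. Exactly one half is then $c$-bounded.
- If the wall is not $c$-bounded, neither half is.

This gives a bijection, computable by linear programming, between the $c$-bounded chambers of $\mathcal B$ and those of its deletion and restriction together.

For $c\ne0$, the number $|\chi_{\mathcal B}(0)|$ obeys the same recursion. Both quantities are $0$ when the normals do not span and $1$ in dimension zero, so they agree. To list the chambers, run the recursion depth first and enter only branches with a positive count. ∎

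In Case I choose integer vectors $\bar c_0,\dots,\bar c_q$ and distinct integers $\kappa_{jt}$, where $1\le j\le q$ and $1\le t\le d$. A *slice* with index set $J\subseteq\{1,\dots,q\}$ is a set

$$\{x:\bar c_j\cdot x=\kappa_{j,t_j}\text{ for }j\in J\}.$$

Put $\psi(x)=\sum_i\ln|\ell_i(x)|+\bar c_0\cdot x$, which is strictly concave on each chamber. We require three conditions, in which empty intersections mean the whole space.

- **(G1)** On every intersection $V$ of kernels of the $a_i$, any set of at most $\dim V$ of the $\bar c_j$ is linearly independent.
- **(G2)** A slice with index set $J$ meets no flat of the arrangement of dimension less than $|J|$.
- **(G3)** If $x$ is a critical point of $\psi$ on such a slice and $j\notin J$, then $|\bar c_j\cdot x-\kappa_{jt}|\ge1$ for all $t$.

Independent random integers of $L^{O(1)}$ bits meet all these requirements with probability at least $0.99$. Indeed, distinctness, (G1) and (G2) follow from the nonvanishing of $2^{L^{O(1)}}$ nonzero polynomials of degree at most $N+1$. In (G3), each of at most $(d+1)^q$ slices has at most $2^n$ critical points, and these do not depend on $\kappa_{jt}$.

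In Case II put $\bar c_0=0$. The only slice is $\mathbb R^N$, and no conditions are imposed.

The *start parameter* $u^0$ is

$$\alpha_{i0}=1,\quad\alpha_{ij}=0\ (j\ge1),\quad c_j=\bar c_j,\quad P_j=\lambda_j\prod_{t=1}^d(\bar c_j\cdot x-\kappa_{jt}).$$

**Theorem 1.** *The start system has exactly $W$ solutions. They are well conditioned and can be approximated one at a time, each in time polynomial in $L$ and the number of bits. A generic system of the family also has exactly $W$ solutions.*

*Proof.* *The solutions.* Given a solution, let $J=\{j\ge1:\lambda_j\ne0\}$. Then $x$ lies on a complexified slice with index set $J$. Pairing (5) with $\operatorname{Im}x$ and taking imaginary parts gives

$$\sum_i\frac{(a_i\cdot\operatorname{Im}x)^2}{|\ell_i(x)|^2}=0.$$

Thus $x$ is real and is a critical point of $\psi$ on the slice. Conversely, such a critical point has unique multipliers $\lambda_j$, $j\in J$, and they are nonzero by (G3).

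A $\bar c_0$-bounded chamber of a slice contains exactly one critical point. Any other chamber contains none, because $\psi$ increases strictly along a recession direction. In Case II we therefore obtain $\beta$ solutions.

In Case I, let $|J|=k\le N$. By (G1) and (G2), the intersection poset on the slice is the part of the original poset of rank at most $N-k$. By (G1), Lemma 2 applies and gives $w_{N-k}$ chambers. There are $\binom qkd^k$ such slices, so the total is $W$.

*Conditioning.* Take a rational point $x'$ of polynomial length in the same chamber of the slice. Stationarity gives

$$\sum_i\ell_i(x')/\ell_i(x)=n+\bar c_0\cdot(x-x').$$

The summands on the left are positive. Hence $x$ lies in the rational polytope cut from the chamber by $\bar c_0\cdot x\ge\bar c_0\cdot x'-n$. It follows that $\|x\|\le C$, then that $|\ell_i(x)|\ge1/C$, and then that $\|\lambda\|\le C$. The eigenvalues of $-\nabla^2\psi(x)$ lie in $[1/C,C]$.

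We also have $|\lambda_j|\ge1/C$ for $j\in J$. Otherwise Lemma 1 would give a nearby critical point on the slice indexed by $J\setminus\{j\}$, contrary to (G3).

The differential of $P_j$ is a multiple of $d\lambda_j$ for $j\notin J$, and of $\bar c_j\cdot dx$ for $j\in J$. In both cases the factor has modulus at least $1/C$. The Jacobian thus reduces to a definite Hessian bordered by independent integer rows, and its inverse has norm at most $C$. Lemma 2 and convex programming [24] supply the approximations.

*The generic count.* In Case II this is the theorem of [11, 12] quoted in the Introduction. In Case I it suffices, since the start solutions are regular, to show that solutions cannot leave all compact subsets of $X\times\mathbb C^q$ as $u\to u^0$.

Take a sequence of such solutions. After normalizing and passing to a subsequence, $(1,\lambda)$ tends to some $\hat\lambda\neq0$. In the normalized equation (5), each coefficient of $a_i/\ell_i$ tends to $\hat\lambda_0$, and the constant vector tends to $\sum_j\hat\lambda_j\bar c_j$. Let $J=\{j\ge1:\hat\lambda_j\ne0\}$.

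Suppose that $x\to\infty$ with limiting direction $\xi$. Let $V$ be the intersection of the complex kernels of those $a_i$ that vanish at $\xi$. By (6), $\bar c_j\cdot\xi=0$ for $j\in J$, so $|J|<\dim V$ by (G1). Pairing (5) with vectors of $V$ shows that $\sum_{j\in J\cup\{0\}}\hat\lambda_j\bar c_j$ vanishes on $V$. This contradicts (G1).

We may therefore assume that $x\to\bar x\in\mathbb C^N$. Let $S=\{i:\ell_i(\bar x)=0\}$ and $V=\bigcap_{i\in S}\ker a_i$. By (6) and (G2), $|J|\le\dim V$. If $\hat\lambda_0=0$, pairing with $V$ again contradicts (G1). So $\hat\lambda_0\neq0$. Pairing (5) with $x-\bar x$ and passing to the limit now gives $|S|\hat\lambda_0=0$. Hence $S$ is empty, as required. ∎

### 2.3. Singular parameters

Let $\operatorname{def}(u)$ be $W$ minus the number of regular solutions at $u$. It is nonnegative by the implicit function theorem. Put $\Sigma=\{u:\operatorname{def}(u)>0\}$.

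**Theorem 2.** *The set $\Sigma$ is empty or an algebraic hypersurface. Off $\Sigma$, all solutions are regular and form a $W$-sheeted holomorphic covering. There is a number $K\le L^{O(1)}W$ such that the sum of $\operatorname{def}$ over a generic affine line is at most $K$. In particular, $\deg\Sigma\le K$.*

*Proof.* *The covering.* At each $(x,\lambda)$, equations (5)–(6) are $N+q$ independent linear conditions on $u$. The variety of all pairs $(u,z)$ is therefore a vector bundle. It is irreducible, so the regular solutions are dense in it. Near $u\notin\Sigma$, the $W$ local branches contain all regular solutions and hence, by density, all solutions.

Consider the elementary symmetric functions, over a generic fiber, of each coordinate of $z$ and of $1/\det F_z$. They are rational in $u$ and holomorphic off $\Sigma$. If all are holomorphic at $u$, nearby generic fibers stay in a compact set of regular solutions, and so $u\notin\Sigma$. Thus $\Sigma$ is the union of their polar hypersurfaces.

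*Degrees.* Write (5) as $\Omega(x)\gamma=0$, where $\gamma=\sum_j\lambda_j(\alpha_{\cdot j},c_j)$. The columns of $\Omega$ are the vectors $a_i/\ell_i$ and, in Case I, the unit vectors. Choose a smooth projective compactification $\bar X$ of $X$ to which the inclusion in $\mathbb P^N$ and the map $x\mapsto\ker\Omega(x)$ both extend. The quotient by this kernel is a globally generated bundle $\mathcal E$ of rank $N$.

Let $\zeta_1,\zeta_2,\zeta_3$ be the hyperplane classes of $\mathbb P^N,\mathbb P^q,\mathbb P^1$. Define the Chern numbers $v_k=\mathrm c_{N-k}(\mathcal E)\zeta_1^k$, with $v_k=0$ for $k>N$. Our systems are sections of $\mathcal E(\zeta_2)\oplus\mathcal O(d\zeta_1+\zeta_2)^{\oplus q}$ on $\bar X\times\mathbb P^q$, and they generate this bundle. A generic section has reduced zeros, none of them on the boundary. Hence

$$W=\sum_k\binom qkd^kv_k.\tag{7}$$

Likewise, a generic line $u(\tau)$ gives a smooth curve $Z\subset\bar X\times\mathbb P^q\times\mathbb P^1$ with no component in the boundary. Its class is

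$$\Big(\sum_i\mathrm c_{N-i}(\mathcal E)(\zeta_2+\zeta_3)^i\Big)(d\zeta_1+\zeta_2+\zeta_3)^q.$$

Expanding, we get

$$Z\cdot\zeta_3=W,\qquad Z\cdot\zeta_2=qW,\qquad Z\cdot\zeta_1=(q+1)\sum_k\binom qkd^kv_{k+1}.$$

In Case I, equation (7) and Theorem 1 hold for every $q$, so $v_k=w_{N-k}$. The number $w_i$ counts the $i$-element faces of the reduced broken circuit complex, whose maximal faces all have $N$ elements [25]. Thus $w_{i-1}\le iw_i$ for $i\le N$, and $v_{k+1}\le Nv_k$.

In Case II we use the theorem of Denham, Garrousian, and Schulze [26]; see also [27]. It counts the pairs $(x,[\alpha])$ that solve (5), with $x$ in a generic subspace of codimension $k$ and $[\alpha]$ in a generic projective $k$-plane. Their number is the absolute value of the coefficient of $s^k$ in $\chi(s+1)$. Thus $v_1=|\chi'(1)|$, which is at most $N\beta$ by the Appendix.

In both cases, $Z\cdot\zeta_1\le(q+1)NW$.

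*Ramification.* Discard the components of $Z$ on which $\tau$ is constant. Call a point a *puncture* if some coordinate of $(\tau,z)$ has a pole there, and let $\pi_P$ be the largest such pole order at $P$. Adding the degrees of the coordinate functions gives

$$\sum_P\pi_P\le W+q\,Z\cdot\zeta_2+(N+n)\,Z\cdot\zeta_1\le L^{O(1)}W.\tag{8}$$

Off the punctures, the signed maximal minors of the Jacobian of $F(u(\tau),z)$ form a nowhere zero tangent field. Let $\omega$ be the dual differential. For each coordinate $\vartheta$ we have $d\vartheta=J_\vartheta\,\omega$, where $J_\vartheta$ is a polynomial in $(\tau,z)$ of degree at most $e=L^{O(1)}$.

At a puncture $P$ choose $\vartheta$ with a pole. Then

$$\operatorname{ord}_P\omega=\operatorname{ord}_Pd\vartheta-\operatorname{ord}_PJ_\vartheta\le e\pi_P.$$

By (8), the canonical degree of $Z$ is at most $L^{O(1)}W$. By the Riemann–Hurwitz formula, so is the total ramification of $\tau$.

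Finally, $\operatorname{def}(u(\tau))$ is the sum of the ramification indices of the punctures and ramified points above $\tau$. Its total is at most the number of punctures plus twice the total ramification. ∎

The next theorem rules out doubly exponential growth of the solutions.

**Theorem 3.** *Let $B'\ge1$, $\|u\|\le2^{B'}$ and $\operatorname{dist}(u,\Sigma)\ge2^{-B'}$. Then every solution satisfies $\|z\|,\|F_z^{-1}\|\le2^{L^{O(1)}B'}$.*

*Proof.* Let $U$ be the closed ball of radius $2^{-B'-1}$ about $u$. By Theorem 2, the solutions over $U$ form a compact set. We show that an overly large solution could be pushed to infinity while the parameter stays in $U$.

Scale $(1,x)$ and $(1,\lambda)$ to vectors $\hat x$ and $\hat\lambda$ of maximum norm one, and form $\gamma$ with $\hat\lambda$. Suppose that $(x',\lambda')\in X\times\mathbb C^q$ has homogeneous coordinates within $\epsilon\le\frac12$ of these. Suppose also that $\Omega(x')\gamma'=0$, where $\|\gamma'-\gamma\|\le\epsilon\|u\|$. Then

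$$(x',\lambda')\text{ is a solution for some }u'\text{ with }\|u'-u\|\le C\epsilon\|u\|.\tag{9}$$

To see this, choose $k$ and $i$ with $|\hat\lambda_k|=|\hat x_i|=1$. Adjust the column $(\alpha_{\cdot k},c_k)$ to produce $\gamma'$, and adjust the coefficient of $\lambda_kx_i^d$ in each $P_j$.

Fix $\epsilon=4^{-B'}/C$ with $C$ sufficiently large. If $|\hat\lambda_0|\le\epsilon$, keep $x$ and $\gamma$ fixed and let $\hat\lambda_0$ tend to zero. By (9), this contradicts compactness. Hence $\|\lambda\|_\infty\le1/\epsilon$.

Next let $\hat\ell_0=\hat x_0$, and let $\hat\ell_1,\dots,\hat\ell_n$ be the homogenized forms. Suppose that their moduli at $\hat x$ have a gap. By this we mean that for some nonempty proper $S\subset\{0,\dots,n\}$ and some $\varrho>0$,

$$|\hat\ell_i(\hat x)|\le\epsilon\varrho\quad(i\in S),\qquad|\hat\ell_i(\hat x)|\ge\varrho\quad(i\notin S).$$

Note that $\varrho\le C$. By Cramer's rule there is a vector $\xi$ with $\hat\ell_i(\xi)=\hat\ell_i(\hat x)$ for $i\in S$ and $\|\xi\|\le C\epsilon\varrho$. Put $\hat x(s)=\hat x-(1-s)\xi$ for $0<s\le1$. The forms in $S$ are multiplied by $s$, and the others change by a relative amount of at most $C\epsilon$. So $x(s)$ stays in $X$ but leaves every compact subset as $s\to0$.

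After division by $\hat x_0$, equation (5) reads

$$\sum_k\theta_kb_k=0,\qquad\theta_k=\gamma_k/\hat\ell_{i(k)}(\hat x).$$

Here $b_k$ is either some $a_i$, with $i(k)=i$, or a unit vector, with $i(k)=0$. The part of the sum with $i(k)\in S$ is the negative of the rest, so its norm is at most $C\|u\|/\varrho$. It can therefore be written as $\sum_{i(k)\in S}\theta_k'b_k$ with $\|\theta'\|\le C\|u\|/\varrho$. Define

$$\theta_k(s)=\begin{cases}(\theta_k-\theta'_k)/s+\theta_k',&i(k)\in S,\\ \theta_k,&i(k)\notin S,\end{cases}\qquad\gamma_k(s)=\theta_k(s)\,\hat\ell_{i(k)}(\hat x(s)).$$

Then $\Omega(x(s))\gamma(s)=0$. For $i(k)\in S$ we have $\gamma_k(s)-\gamma_k=-(1-s)\theta'_k\hat\ell_{i(k)}(\hat x)$. Hence $\|\gamma(s)-\gamma\|\le C\epsilon\|u\|$ for all $s$, and (9) again contradicts compactness.

So there is no gap, and any two of the moduli have ratio at most $\epsilon^{-n}$. This bounds every $|\ell_i(x)|^{\pm1}$, and hence $\|z\|$.

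The same bound, with $B'+1$ in place of $B'$, holds throughout $U$. Each solution is holomorphic on $U$, so Cauchy's estimate bounds $\partial z/\partial u$. The derivative of (5)–(6) with respect to $u$ has a right inverse of the required size, obtained from the $\alpha_{i0}$ and the constant terms of the $P_j$. Implicit differentiation now bounds the inverse Jacobian of (5)–(6), and block elimination bounds $F_z^{-1}$. ∎

## 3. Algorithm and Its Global Convergence

Let $\varphi$ be the objective of (FP) or (MP). We first turn a nearly optimal point into a well-conditioned solution of a system in the family. For independent $\mu_i$, uniform in $[\mu,2\mu]$, put

$$\Phi(x)=\varphi(x)+\sum_i\mu_i\ln\ell_i(x).$$

For (FP), write the $j$th term as a constant times $\prod_i\ell_i^{\alpha_{ij}}$. The *target parameter* $u^1$ consists of these $\alpha_{ij}$ and

$$\alpha_{i0}=\mu_i,\qquad c_j=0,\qquad P_j=\lambda_j\prod_th_{jt}-\prod_tf_{jt}.$$

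For (MP), $\alpha_{i0}$ is $\mu_i$ plus the total exponent of $\ell_i$. In both cases, eliminating $\lambda$ from (5)–(6) gives $\nabla\Phi=0$.

**Lemma 3.** *There is a moderate $\mu$ such that every maximizer $x^*$ of $\Phi$ in the interior of $D$ is $(\varepsilon/2)$-optimal. With probability at least $0.99$, it gives a well-conditioned solution at $u^1$.*

*Proof.* Choose $C$ to bound the $\ell_i$, the gradient $\nabla\varphi$ and the diameter on $D$, and so that some $x^\circ\in D$ has all $\ell_i(x^\circ)\ge1/C$. A maximizer exists because $\Phi\to-\infty$ at the boundary. Comparing it with $(1-s)x^{\rm opt}+sx^\circ$ gives

$$\varphi(x^*)\ge\varphi(x^{\rm opt})-C^2s-2n\mu\ln(C^2/s).$$

Take $s=\varepsilon/(4C^2)$ and $\mu=\varepsilon/(8n\lceil\log_2(C^2/s)\rceil)$. This proves the first claim.

Stationarity in the direction $x^\circ-x^*$ gives

$$\sum_i\mu_i\frac{\ell_i(x^\circ)}{\ell_i(x^*)}\le2n\mu+C^2.$$

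Thus every $\ell_i(x^*)$ is moderate.

Assume that $a_1,\dots,a_N$ are independent, and condition on the $\mu_i$ with $i>N$. Stationarity then takes the form $(\mu_1,\dots,\mu_N)=\Psi(x)$, with $\Psi$ smooth in the interior of $D$. Implicit differentiation gives $|\det\Psi'|\le C|\det\nabla^2\Phi|$. By the area formula, the probability that some critical point in $D$ has $|\det\nabla^2\Phi|\le\delta$ is at most $C\delta\operatorname{vol}(D)/\mu^N$. This is at most $0.01$ for a moderate $\delta$.

Up to sign, $\det F_z$ is $\det\nabla^2\Phi$ times $\prod_i\ell_i$ and, for (FP), times $\prod_{j,t}h_{jt}$. Cramer's rule completes the proof. ∎

Choose a moderate $\eta>0$ small enough for the following use of Lemma 1. Changing each parameter by at most $4\eta$ must move the $W$ start solutions to $W$ distinct solutions, which Newton's method can reach from them. It must also move $x^*$ by at most $\varepsilon/C$, with $C$ sufficiently large. The algorithm needs the $\mu_i$ only to within $\eta$, so from now on $u^1$ is rational.

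Obtain $\tilde u^0$ and $\tilde u^1$ by adding independent uniform numbers from $[-\eta,\eta]$ to all real and imaginary parts of $u^0$ and $u^1$. Put

$$u(\tau)=(1-\tau)\tilde u^0+\tau\tilde u^1.$$

Let $\Gamma\subset\mathbb C$ be the union of $[0,1]$ and the circles $|\tau-\tau_0|=4\sigma$, taken over all dyadic intervals $[\tau_0,\tau_0+\sigma]\subseteq[0,1]$.

**Lemma 4.** *There is a moderate $\rho>0$ such that, with probability at least $0.99$, $\operatorname{dist}(u(\tau),\Sigma)\ge3\rho$ for all $\tau\in\Gamma$.*

*Proof.* We use two classical volume bounds [28]. In any ball, the $(2\nu-2)$-volume of $\Sigma$ is at most $\deg\Sigma$ times that of a central complex hyperplane section. In a ball centered on $\Sigma$, it is at least that of such a section.

Hence the part of $\Sigma$ in a ball of moderate radius $R_0\ge\rho$ is covered by $K(4R_0/\rho)^{2\nu-2}$ balls of radius $\rho$. For fixed $\tau$, the density of $u(\tau)$ is at most $\eta^{-2\nu}$, because $\max(|\tau|,|1-\tau|)\ge\frac12$. So for $\tau\in\Gamma$, the probability that $\operatorname{dist}(u(\tau),\Sigma)\le4\rho$ is at most $C_1\rho^2$, with $C_1$ moderate.

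The set $\Gamma$ has a $\delta$-net of size $O(\delta^{-1}\log(1/\delta))$. Indeed, the circles of each level have total length $8\pi$, and those of radius below $\delta/2$ are within $\delta/2$ of $[0,1]$. Since $u(\tau)$ has a moderate Lipschitz constant, the failure probability is at most $C_2\rho\log(1/\rho)$, with $C_2$ moderate. ∎

Rounding the endpoints to a sufficiently fine moderate grid leaves the distance at least $2\rho$. The algorithm samples these rounded endpoints directly.

Put $G(\tau,z)=F(u(\tau),z)$. By Theorem 3 there is a moderate $R\ge1$ such that

$$\|z\|,\ \|G_z^{-1}\|\le R\quad\text{for all solutions with }\tau\in\Gamma.\tag{10}$$

We choose $R$ for the distance $\rho$, so that (10) also holds for all sufficiently close lines. There are $W$ disjoint solution paths $z(\tau)$, $0\le\tau\le1$.

Let $\Lambda\ge2R$ be a moderate bound for the first and second derivatives of $G$ on $|\tau|\le5$, $\|z\|\le R+1$. Set

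$$r=\frac1{4\Lambda^2},\quad r_0=\frac r{4\Lambda^2},\quad\theta=\frac r{8\Lambda},\quad k_0=\Big\lceil\log_2\frac{2R\Lambda}\theta\Big\rceil,\quad\delta=\frac{\theta\,(r_0/2)^{k_0}}{8\Lambda^3}.$$

### 3.1. The proposed algorithm

**Step 1.** Draw the start parameter, the target parameter and their perturbations.

**Step 2.** Generate the next start solution by Theorem 1, and refine it to within $\delta$ of the corresponding $z(0)$. If no start solution remains, return the incumbent.

**Step 3.** Process $[0,1]$ by the following recursive rule. On an interval $[\tau_0,\tau_0+\sigma]$, we are given $\tilde z$ within $\delta$ of $z(\tau_0)$. Compute the Taylor polynomial $T(s)$, of degree $k_0$, of the function $\tilde z(s)$ defined by

$$G(\tau_0+s,\tilde z(s))=G(\tau_0,\tilde z),\qquad\tilde z(0)=\tilde z.$$

Expand $G(\tau_0+s,T(s))=\sum_jG_js^j$.

- If $\|G_j\|(2\sigma)^j\le\theta$ for all $j$, *accept* the interval. Refine $T(\sigma)$ by Newton's method to accuracy $\delta$.
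- Otherwise *reject* the interval, and process its two halves from left to right.

**Step 4.** At $\tau=1$, take the real part of $x$ and compute a nearest point of $D$ in the maximum norm. Evaluate $\varphi$ there to within $\varepsilon/8$, update the incumbent, and go to Step 2.

An *iteration* is one test of one interval in Step 3.

### 3.2. Convergence analysis

Call a path *tame* on $[\tau_0,\tau_0+\sigma]$ if its germ at $\tau_0$ extends holomorphically to $|\tau-\tau_0|<4\sigma$ with norm at most $R$.

**Theorem 4.** *With probability at least $9/10$, every accepted step stays on its path, every tame step is accepted, and the algorithm terminates with an $\varepsilon$-optimal point.*

*Proof.* Assume that the start data meet their requirements and that the events of Lemmas 3 and 4 occur. This has probability at least $0.97$.

Suppose that an interval is accepted. Then $\|G(\tau_0+s,T(s))\|\le2\theta$ for $0\le s\le\sigma$. By Lemma 1, whenever $\|T(s)-z(\tau_0+s)\|\le r$, this distance is in fact at most $4\Lambda\theta=r/2$. By continuity it stays at most $r/2$, so Newton's method returns to the same path.

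Suppose next that the path is tame. Apply Lemma 1 at $z(\tau_0)$, using $\|G(\tau_0,\tilde z)\|\le\Lambda\delta$. It shows that $\tilde z(s)$ and $z(\tau_0+s)$ are holomorphic for $|s|<r_0$ and differ there by at most $2\Lambda^2\delta$. Their $j$th Taylor coefficients therefore differ by at most $2\Lambda^2\delta r_0^{-j}$. Tameness bounds the tail of the series of $z$. For $|s|\le2\sigma$ we obtain

$$\|T(s)-z(\tau_0+s)\|\le4\Lambda^2\delta(2/r_0)^{k_0}+R2^{-k_0}\le\theta/\Lambda.$$

The residual is thus at most $\theta$ on this disc. By Cauchy's estimate the interval is accepted.

If $4\sigma<r_0$, the germ extends to the closed disc of radius $4\sigma$. It is then tame, by (10) and the maximum principle. So the recursion has depth $O(\log\Lambda)$, and the algorithm terminates.

All $W$ solutions at $\tilde u^1$ are reached. By the choice of $\eta$, one of them produces a feasible point with value at least $\varphi(x^*)-\varepsilon/8$. The approximate comparisons lose at most $\varepsilon/4$, and Lemma 3 completes the proof. ∎

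## 4. Computational Complexity of the Algorithm

A bound on the depth does not bound the number of iterations. The required bound on each level comes from Theorem 2: a singular parameter obstructs only the paths that degenerate there.

**Lemma 5.** *For each dyadic length $\sigma$, there are at most $9K$ pairs consisting of a path and an interval of length $\sigma$ on which it is not tame.*

*Proof.* Suppose first that the line is generic and satisfies (10). Fix an interval and a path. Take the largest open disc about $\tau_0$ to which the germ extends as a regular solution. If its radius exceeds $4\sigma$, the path is tame by (10).

Otherwise there is a boundary point $\tau^*$ near which the germ is not one of the branches through the regular solutions at $\tau^*$. If there were no such point, the disc could be enlarged. Charge the pair to $\tau^*$.

For a fixed interval, the paths charged to $\tau^*$ give distinct regular solutions just before $\tau^*$ on the ray from $\tau_0$. They also differ from the $W-\operatorname{def}(u(\tau^*))$ branches through regular solutions at $\tau^*$. So there are at most $\operatorname{def}(u(\tau^*))$ of them. Each $\tau^*$ lies within $4\sigma$ of at most nine left endpoints. Theorem 2 now gives the bound $9K$.

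For the line actually used, take generic lines converging to it. They eventually satisfy (10), and their paths converge to ours. Pass to a subsequence on which the set of tame pairs of length $\sigma$ is constant. By Montel's theorem these pairs remain tame in the limit. ∎

**Theorem 5.** *Under the assumptions of Section 1, with probability at least $9/10$ the algorithm returns an $\varepsilon$-optimal point of* (FP) *within*

$$W\,L^{O(1)}\log(2/\varepsilon)\ \text{ iterations}\qquad\text{and}\qquad W\,(L+\log(1/\varepsilon))^{O(1)}\ \text{ bit operations},$$

*using polynomial space. For* (MP) *the same holds with $\beta$ in place of $W$.*

*Proof.* There are $O(\log\Lambda)$ levels. By Theorem 4 and Lemma 5, each level has at most $9K$ rejections over all paths. The number of iterations is $W$ plus twice the number of rejections, which is at most $WL^{O(1)}B$.

Both $k_0$ and $\log(1/\delta)$ are polynomial in $L+B$. The Taylor coefficients are found successively from linear systems with the fixed matrix $G_z(\tau_0,\tilde z)$. Shift the equations to $(\tau_0,\tilde z)$, clear denominators, and let $\Delta$ be the determinant of the resulting matrix. By induction, the $j$th coefficient has denominator dividing $\Delta^{2j-1}$. Its norm is at most $(R+1)r_0^{-j}$. So all coefficients have polynomial length.

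The equations are short sums of products of affine functions, so substituting $T$ takes polynomial time. The same holds for the Newton refinements and for Steps 2 and 4. Only one path and the recursion stacks are stored. ∎

The proof uses no sign condition on the terms. They may carry arbitrary rational weights, so minimization is covered as well.

**Corollary 1.** *Let rational affine functions $\ell_1,\dots,\ell_n$ define distinct hyperplanes with $\beta\ge1$ bounded chambers. Let $\alpha$ be a vector of Gaussian rationals, and let $L$ be the input length. With probability at least $9/10$, in $\beta\,(L+\log(1/\varepsilon))^{O(1)}$ bit operations, one can compute exponents $\tilde\alpha$ with $\|\tilde\alpha-\alpha\|\le\varepsilon$, together with $\varepsilon$-approximations of all $\beta$ solutions of*

$$\sum_i\frac{\tilde\alpha_ia_i}{\ell_i(x)}=0.$$

*Proof.* Use Case II with $u^1=\alpha$ and $\eta\le\varepsilon/(4n)$. In place of Step 4, refine each endpoint and output it. The polytope $D$ entered the analysis only through Lemma 3 and Step 4. ∎

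## 5. Hard Instances

Randomized SETH states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n_0$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)n_0})$.

**Theorem 6.** *Assume randomized SETH. Let $0<\gamma<1$, let $c$ be a constant, and let $\Theta$ be any function. No bounded-error algorithm finds $\varepsilon$-optimal points of* (FP) *in time*

$$\Theta(N)\,(pm)^{(1-\gamma)N}(L+B)^c,$$

*even when $D$ is a cube. In particular, none runs in time $W^{1-\gamma}(L+B)^c$.*

*Proof.* Fix $N\ge2$. Split the variables of a $k$-CNF formula into $N$ equal blocks, padding if necessary. Number the assignments of each block by $1,\dots,d$, where $d=2^{\lceil n_0/N\rceil}$, and take $D=[1,d]^N$.

For a clause $E$, let $P_{Ei}(y)=\prod_a(y-a)$, where $a$ runs over the assignments of block $i$ that satisfy $E$. At a satisfying assignment, every product $\prod_iP_{Ei}(x_i)^2$ vanishes.

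If the formula is unsatisfiable, round any $x\in D$ to a nearest integer point and take a clause $E$ violated there. All roots of $P_{Ei}$ are at distance at least $\frac12$ from $x_i$, and at most one is at distance below $1$. Hence $\prod_iP_{Ei}(x_i)^2\ge4^{-N}$.

Put

$$Q(y)=\prod_{t=1}^{2d+1}(y+t),\qquad\delta_0=\tfrac18(3d+2)^{-2d}.$$

At the points $-t-\frac12$, $0\le t\le2d+1$, the values of $Q$ alternate in sign and have modulus at least $\frac14$, while $\delta_0P_{Ei}^2\le\frac18$. So the monic polynomials $Q\pm\delta_0P_{Ei}^2$ have $2d+1$ negative real roots. Therefore $1\pm\delta_0P_{Ei}^2/Q$ is a product of $2d+1$ ratios of affine functions that are positive on $[1,d]$.

Sum over the clauses and over the sign vectors $s\in\{\pm1\}^N$ with $\prod_is_i=-1$:

$$g(x)=\sum_E\sum_s\prod_{i=1}^N\Big(1+s_i\delta_0\frac{P_{Ei}(x_i)^2}{Q(x_i)}\Big)=p-2^{N-1}\delta_0^N\sum_E\prod_{i=1}^N\frac{P_{Ei}(x_i)^2}{Q(x_i)}.$$

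This has the form (1), with $m=N(2d+1)$ and with $p$ equal to $2^{N-1}$ times the number of clauses. Its maximum is $p$ if the formula is satisfiable. Otherwise it is at most $p-\Delta_0$, where

$$\Delta_0=\Big(\frac{\delta_0}{4(3d+1)^{2d+1}}\Big)^N.$$

Compute the roots by bisection to $O(Nd\log d+\log p)$ bits. This makes the data rational and changes $g$ by at most $\Delta_0/10$. A $(\Delta_0/10)$-optimal point then decides satisfiability.

For fixed $N$ and $k$ we have $pm\le d\cdot\mathrm{poly}(n_0)$ and $L+B\le d^2\cdot\mathrm{poly}(n_0)$. The reduction takes time $d^{c'}\mathrm{poly}(n_0)$, with $c'$ absolute. The total time would be

$$\big(d^{(1-\gamma)N+2c}+d^{c'}\big)\,\mathrm{poly}(n_0).$$

For a large $N$ independent of $k$, this is $O(2^{(1-\gamma/2)n_0})$, a contradiction. The last assertion follows from (4), which gives $W\le(5Npm)^N$ for a cube. ∎

## 6. Conclusions

Problem (FP) can be solved globally with a number of iterations linear in $\log(1/\varepsilon)$, whether or not the instance is degenerate. The only superpolynomial factor in the cost is the chamber count $W$, and under randomized SETH its power cannot be lowered. For a single product this factor is the maximum likelihood degree.

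The algorithm is randomized, its polynomial factors have not been optimized, and we report no numerical experiments. In Theorem 6 the number $p$ grows, so it remains open whether linear dependence on $\beta$ is necessary for (MP).

## Appendix

We prove that $|\chi'(1)|\le N\beta$ whenever $\beta>0$.

For a matroid $\mathcal M$, let $t_i(\mathcal M)\ge0$ be the coefficient of $x^i$ in the Tutte polynomial $T_{\mathcal M}(x,0)$. The cone over our arrangement has a connected matroid of rank $N+1$, for which $t_1=\beta$ and $t_2=|\chi'(1)|$. It suffices to show that

$$t_2\le(\operatorname{rk}\mathcal M-1)\,t_1$$

for every connected matroid with at least two elements.

We use induction on the number of elements. In rank one, $T(x,0)=x$. For rank $r\ge2$, choose an element $e$, so that $T_{\mathcal M}=T_{\mathcal M\setminus e}+T_{\mathcal M/e}$. If both minors are connected, add their inequalities. The remaining two cases use the decompositions of Brylawski [29].

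If $\mathcal M/e$ is disconnected, then $\mathcal M$ is the parallel connection of two smaller connected matroids, each with at least two elements. Their ranks satisfy $r_1+r_2=r+1$, and

$$T_{\mathcal M}(x,0)=T_{\mathcal M_1}(x,0)\,T_{\mathcal M_2}(x,0)/x.$$

The ratio $t_2/t_1$ is therefore additive, and it is at most $(r_1-1)+(r_2-1)=r-1$.

If $\mathcal M/e$ is connected and $\mathcal M\setminus e$ is not, then $\mathcal M$ is the series connection of two such matroids. Here $\mathcal M\setminus e=(\mathcal M_1\setminus e)\oplus(\mathcal M_2\setminus e)$ and $t_1(\mathcal M)=t_1(\mathcal M_1)t_1(\mathcal M_2)$. Hence

$$t_2(\mathcal M\setminus e)=t_1(\mathcal M_1\setminus e)\,t_1(\mathcal M_2\setminus e)\le t_1(\mathcal M).$$

By induction, $t_2(\mathcal M/e)\le(r-2)t_1(\mathcal M/e)\le(r-2)t_1(\mathcal M)$. Adding the two bounds completes the proof. ∎

## References

[1] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, 1996.

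[2] T. Kuno, "A branch-and-bound algorithm for maximizing the sum of several linear ratios," *Journal of Global Optimization*, vol. 22, 2002.

[3] H. Jiao and S. Liu, "A practicable branch and bound algorithm for sum of linear ratios problem," *European Journal of Operational Research*, vol. 243, 2015.

[4] Y. Qiu, Y. Zhu, and J. Yin, "An efficient algorithm for solving a class of fractional programming problems," *Mathematical Problems in Engineering*, 2021.

[5] D. Depetrini and M. Locatelli, "Approximation of linear fractional-multiplicative problems," *Mathematical Programming*, vol. 128, 2011.

[6] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, 2013.

[7] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, 2006.

[8] M. Safey El Din and É. Schost, "Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization," *Journal of Symbolic Computation*, vol. 87, 2018.

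[9] P. Bürgisser and F. Cucker, "On a problem posed by Steve Smale," *Annals of Mathematics*, vol. 174, 2011.

[10] P. Lairez, "Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems," *Journal of the AMS*, vol. 33, 2020.

[11] A. Varchenko, "Critical points of the product of powers of linear functions and families of bases of singular vectors," *Compositio Mathematica*, vol. 97, 1995.

[12] P. Orlik and H. Terao, "The number of critical points of a product of powers of linear functions," *Inventiones Mathematicae*, vol. 120, 1995.

[13] B. Sturmfels and S. Telen, "Likelihood equations and scattering amplitudes," *Algebraic Statistics*, vol. 12, 2021.

[14] L. Kayser, A. Kretschmer, and S. Telen, "Logarithmic discriminants of hyperplane arrangements," arXiv:2410.11675.

[15] T. Zaslavsky, *Facing up to Arrangements*, Memoirs of the AMS, no. 154, 1975.

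[16] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

[17] S. Telen, M. Van Barel, and J. Verschelde, "A robust numerical path tracking algorithm for polynomial homotopy continuation," *SIAM Journal on Scientific Computing*, vol. 42, 2020.

[18] S. Smale, "The fundamental theorem of algebra and complexity theory," *Bulletin of the AMS*, vol. 4, 1981.

[19] M.-H. Kim, M. Martens, and S. Sutherland, "Geometry of polynomials and root-finding via path-lifting," *Nonlinearity*, vol. 31, 2018.

[20] A. J. Sommese and C. W. Wampler, *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, 2005.

[21] J. W. Demmel, "The probability that a numerical analysis problem is difficult," *Mathematics of Computation*, vol. 50, 1988.

[22] C. Greene and T. Zaslavsky, "On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs," *Transactions of the AMS*, vol. 280, 1983.

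[23] H. H. Crapo, "A higher invariant for matroids," *Journal of Combinatorial Theory*, vol. 2, 1967.

[24] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[25] A. Björner, "The homology and shellability of matroids and geometric lattices," in *Matroid Applications*, Cambridge University Press, 1992.

[26] G. Denham, M. Garrousian, and M. Schulze, "A geometric deletion-restriction formula," *Advances in Mathematics*, vol. 230, 2012.

[27] J. Huh, "The maximum likelihood degree of a very affine variety," *Compositio Mathematica*, vol. 149, 2013.

[28] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[29] T. H. Brylawski, "A combinatorial model for series-parallel networks," *Transactions of the AMS*, vol. 154, 1971.
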